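# ReCOIL without Slater: Explicit Critics for Dual Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning (IL) asks for a policy that reproduces an expert's state-action visitation. ReCOIL (Sikchi et al., 2023) approaches this by matching two mixtures that share a component of suboptimal data. Its main theorem identifies the dual of this problem and states that the dual recovers the same optimal policies. The known arguments use either a strong duality theorem, or the variational representation of $f$-divergences together with the solution of a Bellman equation. In this work, we prove the theorem with none of these tools. A constant critic certifies every policy that imitates the expert, and an explicit critic with two values rules out every other policy. The only property of convexity needed to check these critics is that chord slopes are nondecreasing. No smoothness or coverage is assumed.

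## 1 Introduction

Many off-policy IL methods begin by minimizing a divergence between visitation distributions under the Bellman flow constraints. They then pass to a game between a policy and a critic $Q$, whose payoff can be estimated from logged data. For ReCOIL, this passage is justified by Theorem 1 of Sikchi et al. (2023), whose proof exchanges a maximum and a minimum by appeal to Slater's condition.

The simplest alternative we know is the change of variables used in the DICE literature (Nachum et al., 2019a,b; Kostrikov et al., 2020). Both routes find the exact value of the critic's problem for every policy. Identifying the optimal policies takes less: it is enough to know whether that value is zero or negative.

Our *first* contribution is a proof that decides this sign by substituting an explicit critic. We evaluate the flow constraints at the expert's visitation, so the learner's visitation and its density ratio never have to be computed. Table 1 lists the tools this removes. *Second*, the same substitution shows that critics with at most two values suffice to recover the expert, and it bounds the action error of a nearly optimal policy. For completeness, Section 5 also gives the exact value at every policy. That supplement uses the known change of variables, and the proof of Theorem 1 does not depend on it.

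| Proof | Convex analysis used for the dual | Fact used about the dynamics | Critic |
|---|---|---|---|
| Sikchi et al. (2023) | Strong duality under Slater's condition | The flow equation has a unique solution | Not constructed |
| DICE change of variables | Variational representation, that is, $f^{**}=f$ | Every Bellman equation is solvable | Value function of a density-ratio reward |
| **This work** | Chord slopes are nondecreasing | Transition probabilities are nonnegative and sum to one | Constant plus a multiple of an indicator |

*Table 1: Ingredients of three proofs. All three also use the summation identity in Eq. (1).*

## 2 Related Work

**Duality for off-policy IL.** Nachum and Dai (2020) develop the general duality framework. Later extensions of ReCOIL to goal reaching and to learning from observations again invoke Slater's condition (Sikchi et al., 2024a,b). The change of variables comes from DualDICE (Nachum et al., 2019a), and AlgaeDICE (Nachum et al., 2019b) applies it to policy optimization with a general $f$. The closest earlier derivation is ValueDICE (Kostrikov et al., 2020), which treats the same two mixtures for the KL divergence in Donsker–Varadhan form.

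**Moment matching and behavior cloning.** We split the objective into a linear term and a penalty, and both pieces are known. The linear term is the off-policy $Q$-moment payoff of Swamy et al. (2021). The penalty $f^*(y)-y$ appears in Ghasemipour et al. (2020). Sikchi et al. (2023) carry out the same splitting for the $\chi^2$ and total variation divergences in their reductions of CQL and IBC. Li et al. (2022) show that behavior cloning solves the empirical ValueDICE problem when $\gamma=0$.

**Test functions for divergences.** That a constant discriminator is optimal once two distributions agree is familiar from Goodfellow et al. (2014). Testing against an indicator is the standard device behind Pinsker-type inequalities, which Agrawal and Horel (2021) study for general $f$ through convex conjugates. Our bound on $f^*(y)-y$ is an elementary estimate of this kind. To our knowledge, these ideas have not previously been combined to prove the ReCOIL theorem.

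## 3 Preliminaries

As in the analysis of Sikchi et al. (2023), we consider a tabular Markov decision process. It has finite state and action spaces $\mathcal S,\mathcal A$, transition probabilities $p$, initial distribution $d_0$ and discount $\gamma\in(0,1)$. For real functions on $\mathcal S\times\mathcal A$, write $\langle d,Q\rangle=\sum_{s,a}d(s,a)Q(s,a)$.

**Bellman and flow residuals.** For a policy $\pi$ and a critic $Q$, let

$$\mathcal T_0^\pi Q(s,a)=\gamma\sum_{s',a'}p(s'|s,a)\pi(a'|s')Q(s',a'),\qquad \delta=\mathcal T_0^\pi Q-Q.$$

The flow residual of a real vector $d$ is

$$R_\pi(d)(s,a)=\pi(a|s)\Big[(1-\gamma)d_0(s)+\gamma\sum_{s',a'}d(s',a')p(s|s',a')\Big]-d(s,a).$$

Exchanging two finite sums gives

$$\langle R_\pi(d),Q\rangle=(1-\gamma)\mathbb E_{d_0,\pi}[Q]+\langle d,\delta\rangle. \tag{1}$$

Every solution of $R_\pi(d)=0$ is a probability vector. Indeed, summing the equations gives $\sum d=1$. The triangle inequality gives $\sum|d|\le1-\gamma+\gamma\sum|d|$, so $\sum|d|\le1$.

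**Divergences.** Let $f:I\to\mathbb R$ be convex and lower semicontinuous with $f(1)=0$, and put

$$f^*(y)=\sup_{w\in I}\,[wy-f(w)].$$

We allow both $I=[0,\infty)$ and $I=\mathbb R$. The second choice gives the conjugate $y+y^2/4$ that ReCOIL uses for $\chi^2$.

For a probability vector $m$, set $D_f(x\|m)=\mathbb E_m[f(w)]$ if $x=mw$ for some $I$-valued function $w$. Otherwise set $D_f(x\|m)=+\infty$. Expectations run over the support of the distribution. By Jensen's inequality, $D_f\ge0$ on probability vectors.

### 3.1 Mixture Matching and Its Lagrangian

Let $d^E$ be the expert distribution and $d^S$ an arbitrary distribution of suboptimal data. Fix $\beta\in(0,1)$ and write $m=\beta d^E+(1-\beta)d^S$. The `primal-Q` problem is

$$\max_{\pi,d}\;-D_f\big(\beta d+(1-\beta)d^S\,\|\,m\big)\quad\text{subject to}\quad R_\pi(d)=0. \tag{2}$$

With multipliers $\beta Q$, its Lagrangian is

$$\Lambda(\pi,d,Q)=-D_f\big(\beta d+(1-\beta)d^S\,\|\,m\big)+\beta\langle R_\pi(d),Q\rangle .$$

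The `dual-Q` problem is $\max_\pi\inf_Q\sup_d\Lambda$. As in the original derivation, the redundant constraint $d\ge0$ is omitted. We write an infimum over $Q$ because a minimum need not exist at suboptimal policies (Appendix C).

We work in the imitation setting of Sikchi et al. (2023):

- **(E)** $d^E$ is the visitation of an expert policy $\pi^E$, so $R_{\pi^E}(d^E)=0$.
- **(D)** $D_f$ vanishes only when its two probability arguments are equal.

Condition (E) is their definition of $d^E$. Condition (D) is implicit in their identification of the solution of (2) with $d=d^E$, and it holds for all five divergences they list, including total variation. Section 5 removes both conditions.

## 4 ReCOIL: Policy Recovery from Two Explicit Critics

We now state the theorem. All proofs appear in the appendix.

**Theorem 1** (ReCOIL objective; Sikchi et al., 2023). *Assume* (E) *and* (D).

*(a) The `dual-Q` problem of (2) is $\max_\pi\inf_Q L(\pi,Q)$, where*

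$$L(\pi,Q)=\beta(1-\gamma)\mathbb E_{d_0,\pi}[Q]+\mathbb E_m\big[f^*(\mathcal T_0^\pi Q-Q)\big]-(1-\beta)\mathbb E_{d^S}\big[\mathcal T_0^\pi Q-Q\big]. \tag{3}$$

*(b) The primal and dual problems have the same optimal value and the same set of optimal policies. At each optimal policy, the infimum over $Q$ is attained.*

**A Flow Residual View of ReCOIL.** The proof rests on $e_\pi=R_\pi(d^E)$, the amount by which the expert's visitation violates the learner's constraints. Write $d^E(s)=\sum_a d^E(s,a)$. Summing (E) over actions shows that the bracket in the definition of $R_\pi(d^E)$ equals $d^E(s)$. Hence

$$e_\pi(s,a)=d^E(s)\big(\pi(a|s)-\pi^E(a|s)\big).$$

Define

$$B=\{(s,a):e_\pi(s,a)<0\},\qquad \Delta=-\langle e_\pi,\mathbf 1_B\rangle. \tag{4}$$

The number $\Delta\in[0,1]$ is the total variation distance between the two policies' action distributions, averaged over expert states. The entries of $e_\pi$ sum to zero, so $\Delta=0$ exactly when $e_\pi=0$.

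Using Eq. (1) at $d=d^E$ and the definition of $m$, we can write Eq. (3) as

$$L(\pi,Q)=\beta\langle e_\pi,Q\rangle+\mathbb E_m\big[f^*(\delta)-\delta\big]. \tag{5}$$

The second term is a nonnegative penalty, and it vanishes at a suitable constant critic. If $e_\pi=0$, that critic is optimal. Otherwise, raising the critic slightly on $B$ lowers the first term by more than it raises the penalty. The next proposition makes this precise.

**Proposition 1** (Explicit critics). *Assume* (E) *and fix a policy $\pi$.*

*(i) If $e_\pi=0$, then $\min_Q L(\pi,Q)=0$, and a constant critic attains the minimum.*

*(ii) If $e_\pi\ne0$, put $\eta=\beta\Delta/4$. Then some critic with at most two values satisfies*

$$L(\pi,Q)\le-\big[f(1+\eta)+f(1-\eta)\big].$$

*Remarks.* It follows that Theorem 1(b) remains true over any class of critics containing the functions with at most two values. Moreover, if the infimum of $L(\pi,\cdot)$ over such a class is at least $-\varepsilon$, then $f(1+\eta)+f(1-\eta)\le\varepsilon$. For $f(w)=(w-1)^2$, this gives $\Delta\le\sqrt{8\varepsilon}/\beta$, whatever $d^S$ and $\gamma$ are.

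## 5 Duality at a Fixed Policy

The original proof passes through a duality statement at each fixed policy. Its formal definition of an $f$-divergence also admits degenerate generators that violate (D). The following statement covers both points.

**Proposition 2.** *Let $d^E$ and $d^S$ be any probability vectors, and assume neither* (E) *nor* (D). *Theorem 1(a) still holds. For each $\pi$, the equation $R_\pi(d)=0$ has a unique solution $d^\pi$, and*

$$\inf_Q L(\pi,Q)=-D_f\big(\beta d^\pi+(1-\beta)d^S\,\|\,m\big),$$

*where both sides may be $-\infty$. In particular, the primal and dual problems have the same value and the same optimal policies.*

The proof in Appendix C is the change of variables of Nachum et al. (2019a,b) and Kostrikov et al. (2020), with the zero-probability cases written out. We claim no new idea for it.

## 6 Conclusion

ReCOIL recovers the expert because any disagreement on expert states leaves a nonzero flow residual, which a critic with two values can detect. Checking that critic takes one summation identity and one comparison of chord slopes. This replaces both the appeal to strong duality and the construction of a value function for a density-ratio reward.

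# Appendix

## A Limitations

The simplification lies in the tools required. If biconjugation and the solvability of Bellman equations are taken as given, the change of variables is also short. Our argument dispenses with both for Theorem 1. It does not give the exact value at suboptimal policies, and for the more general Proposition 2 we have no simpler proof than the known one. All statements concern exact population objectives.

## B ReCOIL without Strong Duality

### B.1 Proof of Proposition 1

For $w\in I\setminus\{1\}$, let $\sigma(w)=f(w)/(w-1)$. This is the slope of the chord of $f$ between $1$ and $w$, so $\sigma$ is nondecreasing. By the definition of $f^*$,

$$f^*(y)-y=\sup_{w\in I}\,(w-1)\big(y-\sigma(w)\big)\;\ge\;0, \tag{6}$$

where the term at $w=1$ is read as $0$.

**(i) A constant critic.** If $e_\pi=0$, Eqs. (5) and (6) give $L(\pi,Q)\ge0$ for every $Q$. Choose $c$ between $\sup_{w<1}\sigma(w)$ and $\inf_{w>1}\sigma(w)$. At $y=c$ every product in (6) is nonpositive, so $f^*(c)=c$. The critic $Q\equiv-c/(1-\gamma)$ has $\delta\equiv c$, and therefore $L(\pi,Q)=0$.

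**(ii) A critic with two values.** Here $0<\eta<1/4$. Put $u=\sigma(1-\eta)$ and $v=\sigma(1+\eta)$, and let $y\in[u,v]$. If $|w-1|>\eta$, the product in (6) is nonpositive. If $0<|w-1|\le\eta$, both $y$ and $\sigma(w)$ lie in $[u,v]$, so the product is at most $\eta(v-u)$. Hence

$$f^*(y)-y\le\eta(v-u)\qquad\text{for all }y\in[u,v]. \tag{7}$$

Take

$$Q=\frac{v-u}{2}\,\mathbf 1_B-\frac{u+v}{2(1-\gamma)},\qquad\text{so that}\qquad \delta=\frac{u+v}{2}+\frac{v-u}{2}\big(\mathcal T_0^\pi\mathbf 1_B-\mathbf 1_B\big).$$

Both $\mathcal T_0^\pi\mathbf 1_B$ and $\mathbf 1_B$ take values in $[0,1]$, so $\delta$ takes values in $[u,v]$. Since $e_\pi$ sums to zero, Eq. (4) gives

$$\beta\langle e_\pi,Q\rangle=-\beta\Delta\,\frac{v-u}{2}=-2\eta(v-u).$$

By Eqs. (5) and (7),

$$L(\pi,Q)\le-2\eta(v-u)+\eta(v-u)=-\big[f(1+\eta)+f(1-\eta)\big].\qquad\blacksquare$$

### B.2 Proof of Theorem 1

**(a)** The Lagrangian is $-\infty$ unless $\beta d=mw-(1-\beta)d^S$ for some $I$-valued function $w$. Conversely, each such $w$ defines a vector $d$. For this $d$, Eq. (1) gives

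$$\Lambda(\pi,d,Q)=\beta(1-\gamma)\mathbb E_{d_0,\pi}[Q]+\mathbb E_m\big[w\delta-f(w)\big]-(1-\beta)\mathbb E_{d^S}[\delta].$$

Taking the supremum over each coordinate of $w$ gives Eq. (3).

**(b)** Every feasible $d$ in (2) is a probability vector. The primal objective is therefore at most $0$, and by (D) it equals $0$ exactly when $d=d^E$. This choice is feasible for $\pi$ exactly when $e_\pi=0$, which holds for $\pi^E$. So the primal value is $0$, and the optimal policies are those with $e_\pi=0$.

For these policies, Proposition 1(i) gives $\min_QL(\pi,Q)=0$. For every other policy, Proposition 1(ii) and (D) give

$$\inf_QL(\pi,Q)\le-\big[f(1+\eta)+f(1-\eta)\big]=-2D_f\Big(\big(\tfrac{1+\eta}2,\tfrac{1-\eta}2\big)\,\Big\|\,\big(\tfrac12,\tfrac12\big)\Big)<0.$$

Thus the dual also has value $0$, with the same optimal policies. $\blacksquare$

## C Duality at a Fixed Policy

**Proof of Proposition 2.** The proof of Theorem 1(a) used neither (E) nor (D).

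Fix $\pi$. If $\mathcal T_0^\pi Q=Q$, then $\|Q\|_\infty\le\gamma\|Q\|_\infty$, so $Q=0$. The linear map $Q\mapsto\delta$ is therefore a bijection of $\mathbb R^{\mathcal S\times\mathcal A}$. By Eq. (1), its transpose is the linear part of $R_\pi$. Hence $R_\pi(d)=0$ has exactly one solution $d^\pi$, which is a probability vector.

Put $x=\beta d^\pi+(1-\beta)d^S$. Equation (1) at $d=d^\pi$ turns Eq. (3) into

$$L(\pi,Q)=\mathbb E_m[f^*(\delta)]-\langle x,\delta\rangle. \tag{8}$$

Since $\delta$ ranges over all real vectors, we can take the infimum separately at each pair $z=(s,a)$.

If $m(z)=0$, the infimum is $0$ when $x(z)=0$ and $-\infty$ otherwise. This agrees with the definition of $D_f$.

If $m(z)>0$, put $w=x(z)/m(z)\ge0$. It remains to show that

$$\inf_y\,[f^*(y)-wy]=-f(w).$$

The inequality $\ge$ follows from the definition of $f^*$. If $w$ is interior to $I$, the slope of a supporting line of $f$ at $w$ gives equality.

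The only other case is $w=0$ with $I=[0,\infty)$. Let $y_t$ be a supporting slope at $t\in(0,1)$. With $\sigma$ and $c$ as in Appendix B.1, we have $y_t\le\sigma(t)\le c$, so

$$f^*(y_t)=ty_t-f(t)\le tc-f(t).$$

By lower semicontinuity, the right side has limit superior at most $-f(0)$ as $t\downarrow0$. Multiplying by $m(z)$ and summing over $z$ proves the proposition. $\blacksquare$

*Remark.* The infimum can be finite without being attained. Take one state, two actions and $f(w)=w\log w$ on $[0,\infty)$. Let the expert choose action 2, and let $\pi$ and $d^S$ be concentrated on action 1. Then Eq. (8) becomes $(1-\beta)e^{\delta_1-1}-\delta_1+\beta e^{\delta_2-1}$, whose infimum is approached only as $\delta_2\to-\infty$.
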